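# Sharp Limits of Canonical Correlation Screening in a Gaussian Structural Break Predictive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sure Independence Canonical Screening (SICS) selects cointegrated predictors by assessing each of $p$ predictors with all the others as controls. Its existing guarantee requires $p=o(T^{1/2})$, where $T$ is the sample size. We find the exact limits of this approach in a Gaussian model with finitely many active predictors and any number of breaks. The time-averaged active coefficients are nonzero, and the inactive predictors are independent random walks plus noise. Let $d_T$ be the number of predictors retained and $J(a)=a-\frac12\log(1+a)$. With $k$ randomly chosen predictors as controls, where $k\to\infty$ and $k=o(\min(p,T))$, sure screening has a sharp threshold at $k=\log(p/d_T)/J(a_*)$. When $T-p\to\infty$, SICS itself has a sharp threshold at $T-p=\log(p/d_T)/J(b_*)$. The signal strengths $a_*$ and $b_*$ are explicit. Among sets of $o(T)$ controls that are independent of the data, none succeeds with a size of smaller order than $\log(p/d_T)$ when $p/d_T\to\infty$.

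## 1 INTRODUCTION

Predictive regressions in finance and macroeconomics relate a stationary response to a long list of persistent series. When the useful series are cointegrated, each is dominated by a stochastic trend that is absent from the response. This undermines the marginal screening of Fan and Lv (2008), and it can make the LASSO inconsistent (Mei and Shi, 2024; Chen et al., 2026).

Qin, Zhang, Zhang and Zu (2026), henceforth QZZZ, address the problem with SICS. This procedure deletes one predictor at a time and records the loss of canonical correlation with the response. Their Theorem 3.1 gives sure screening under $m_0=O(\log T)$ breaks, provided that $m_0p=o(T^{1/2})$ and that there are $o(T^{1/2-\tau})$ stochastic trends for a constant $\tau>0$. Their Remark 2.3 argues against replacing the $p-1$ remaining predictors by a fixed number. A small set splits the cointegrating relation, so its canonical correlation is close to zero.

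Two questions follow. How many predictors must enter each canonical correlation? How large can $p$ be before SICS fails? We answer both in a Gaussian case of the QZZZ model. The active set is finite, its time-averaged coefficients are nonzero, and every inactive predictor has its own independent trend. The number of breaks is unrestricted. There are three contributions.

First, the $p-1$ controls can be cut to a multiple of $\log p$, drawn at random, and we find the exact multiple. With high probability these controls contain no active predictor. They help because irrelevant random walks absorb most of the trend of an active predictor by spurious regression. The resulting procedure ranks the active predictors first whenever $p\to\infty$ and $\log p=o(T)$.

Second, SICS itself remains valid until $p$ comes within a multiple of $\log T$ of the sample size. We find this multiple too, assuming $T-p\to\infty$. Both thresholds are governed by
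$$J(a)=a-\tfrac12\log(1+a). \tag{1.1}$$
A union bound over chi-squared statistics would give the smaller exponent $a/2$, so it is not sharp in either problem.

Third, the logarithmic order is necessary for any $o(T)$ controls that are independent of the data, including deterministic trends and simulated series.

Several earlier works are close. Screening given a set of controls is due to Barut et al. (2016), and Kong et al. (2017) rank canonical correlations of small subsets. Both consider independent observations, while Yousuf (2018) considers stationary series. Chen et al. (2026) prove oracle properties of nonconvex penalized regression with many cointegrated predictors. Fan et al. (2018) study maximum spurious correlations in independent samples. The observation that many independent Brownian motions can reproduce a given trend goes back to Phillips (1998). To our knowledge, the theorem of QZZZ is the only previous guarantee for canonical screening of cointegrated predictors, and no sharp threshold has been given.

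Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 evaluates them in the example of QZZZ, and Section 5 concludes. The proofs are in the supplementary material.

**Notational Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for the transpose and $A^+$ for the Moore–Penrose inverse. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one.

## 2 MODEL AND ESTIMATION

### 2.1 Models

We observe $(y_{t+1},x_t)$ for $t=1,\dots,T$, with $x_t\in\mathbb R^p$. Label the predictors so that the unknown active set is $G^0=\{1,\dots,s\}$, and let the subscript $G$ denote the active subvector. Given dates $1=t_0^0<\dots<t_{m_0+1}^0=T+1$, the model is
$$y_{t+1}=\gamma_{(t)}'x_{G,t}+u_{t+1},\qquad \gamma_{(t)}=\gamma_i\ \text{ for } t_{i-1}^0\le t<t_i^0, \tag{2.1}$$
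$$x_t=f_t+e_t,\qquad f_t=f_{t-1}+v_t,\qquad f_0=0,\qquad \operatorname{Cov}(v_t)=\operatorname{diag}(\Omega,I_{p-s}). \tag{2.2}$$
The regression is balanced, meaning that $\Omega\gamma_i=0$ for all $i$. An active predictor is $I(0)$ if $\Omega_{jj}=0$ and $I(1)$ otherwise. This is the factor model of QZZZ with $p-s+\operatorname{rank}\Omega$ trends.

### 2.2 SICS with a Control Set

For $A\subset\{1,\dots,p\}$, let $\widehat{\rm CC}(A)$ be the $R^2$ of the full-sample regression of $y_{t+1}$ on an intercept and the predictors in $A$. This is the canonical correlation statistic of QZZZ. Given a control set $\mathcal C$, define the gain
$$D_j=\widehat{\rm CC}(\mathcal C\cup\{j\})-\widehat{\rm CC}(\mathcal C\setminus\{j\}). \tag{2.3}$$
Let $\widehat G$ contain the $d_T$ predictors with the largest gains, where $s\le d_T\le p$. Let $d^*$ be the smallest value of $d_T$ for which $G^0\subset\widehat G$.

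The choice $\mathcal C=\{1,\dots,p\}$ gives SICS, and $\mathcal C=\emptyset$ gives marginal screening. With $|\mathcal C|=k$, no canonical correlation involves more than $k+1$ predictors.

**Remark 2.1.** The inner product of an active $I(1)$ predictor with the response is of order $T$, while its squared norm is of order $T^2$. We show that regression on $k$ irrelevant random walks leaves an inner product of order $T$ and reduces the squared norm to about $\Omega_{jj}T^2/(4k)$. Hence $TD_j$ grows linearly in $k$. For $k=o(T)$ these canonical correlations still tend to zero, as QZZZ anticipate, but their ranking is informative.

## 3 ASYMPTOTIC THEORY

### 3.1 On the Number of Controls

**Assumption 1.** The sequences $\{u_t\}$, $\{e_t\}$ and $\{v_t\}$ are mutually independent, and each is i.i.d. centered Gaussian. We have $\operatorname{Var}(u_t)=\sigma_u^2>0$ and $\operatorname{Cov}(e_t)=\sigma_e^2I_p$ with $\sigma_e^2>0$. The quantities $s$, $\sigma_u$, $\sigma_e$ and $\Omega\ne0$ are fixed.

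**Assumption 2.** The vectors $\gamma_i$ are uniformly bounded. The limits
$$\bar\gamma=\lim\frac1T\sum_{t=1}^T\gamma_{(t)},\qquad \sigma_y^2=\sigma_u^2+\sigma_e^2\lim\frac1T\sum_{t=1}^T\|\gamma_{(t)}\|^2$$
exist, and $\bar\gamma_j\neq0$ for every $j\le s$.

**Remark 3.1.** Assumption 2 plays the role of Assumption 2(2)–(3) of QZZZ. It places no restriction on the number or spacing of the breaks. On the other hand, QZZZ allow non-Gaussian mixing errors and general loadings, which we do not.

Define
$$a_j=\frac{4\sigma_e^4\bar\gamma_j^2}{\sigma_y^2\,\Omega_{jj}}\in(0,\infty],\qquad a_*=\min_{j\le s}a_j<\infty .$$

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal C$ be a uniformly random set of $k$ predictors, drawn independently of the data, where $k\to\infty$ and $k=o(\min(p,T))$.*

*(1) For every $\varepsilon>0$, w.h.p.,*
$$\big\lfloor p\,e^{-k\{J(a_*)+\varepsilon\}}\big\rfloor\le d^*-s\le p\,e^{-k\{J(a_*)-\varepsilon\}}. \tag{3.1}$$

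*(2) Consequently,*
$$\Pr(G^0\subset\widehat G)\to\begin{cases}1&\text{if }\limsup k^{-1}\log(p/d_T)<J(a_*),\\ 0&\text{if }\liminf k^{-1}\log(p/d_T)>J(a_*).\end{cases} \tag{3.2}$$

**Remark 3.2.** Suppose $p\to\infty$ and $\log p=o(T)$. Any $k$ with $\log p=o(k)$ and $k=o(\min(p,T))$ then gives $d^*=s$ w.h.p., without knowledge of the signal strength. Below the threshold, (3.1) shows that each further control divides the required model size by roughly $e^{J(a_*)}$.

### 3.2 On the Dimension Allowed by SICS

Let $\ell=T-1-p$ be the residual degrees of freedom of the full regression. Put
$$\omega=\frac{1+\sqrt{1+4\sigma_e^2}}4,\qquad b_j=\frac{\bar\gamma_j^2}{(\sigma_y^2-\sigma_e^2\|\bar\gamma\|^2)\,[(\sigma_e^2I_s+\omega\Omega)^{-1}]_{jj}},\qquad b_*=\min_{j\le s}b_j .$$

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold, $\mathcal C=\{1,\dots,p\}$ and $\ell\to\infty$.*

*(1) If $\ell=o(T)$, then (3.1) holds with $(k,a_*)$ replaced by $(\ell,b_*)$. If $\liminf\ell/T>0$, then $d^*=s$ w.h.p.*

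*(2) In all cases, (3.2) holds with $(k,a_*)$ replaced by $(\ell,b_*)$.*

**Remark 3.3.** If $d_T=T^{o(1)}$, the critical dimension for SICS in this model is
$$p=T-\{1+o(1)\}\frac{\log T}{J(b_*)} .$$
The constant $b_*$ can be arbitrarily small. Hence no extension of the QZZZ theorem that covers this model for all fixed signal strengths can allow $T-p\asymp\log T$ with $d_T\le T^{1/2}$.

**Remark 3.4.** Without breaks, the fall in the residual sum of squares due to an inactive predictor is exactly a scaled $\chi_1^2$ variable in both theorems. Independent copies would give the exponent $a/2$, whereas $a/2<J(a)<a$. The Bonferroni calculation therefore overstates the required $k$ or $\ell$, by a factor that approaches two for strong signals. The same $J$ appears twice because both proofs lead to the equation $c=a(1+a)$ in Lemma A.2.

### 3.3 On Other Choices of Controls

Now replace $\mathcal C$ by at most $k$ external series, deterministic or random, that are jointly independent of the data. Let $D_j$ be the gain in $\widehat{\rm CC}$ from adding predictor $j$ to these series. Fix $\bar\sigma^2\ge\sup_{T,t}\operatorname{Var}(y_{t+1})$ and put $B_*=\pi^2a_*/4+\bar\sigma^2/\sigma_y^2$.

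**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, $p\to\infty$, $k\to\infty$ and $k=o(T)$. For any such controls and every $\varepsilon>0$, w.h.p.,*
$$d^*-s\ge\big\lfloor p\,e^{-k(B_*+\varepsilon)}\big\rfloor .$$

**Remark 3.5.** Letting $k$ grow slowly shows that a bounded number of such controls fails whenever $d_T=o(p)$. This is a quantitative counterpart of Remark 2.3 of QZZZ. The theorem does not cover controls selected from the data, as in Kong et al. (2017), or methods of another kind, such as those based on differencing.

## 4 AN EXAMPLE

Remark 2.3 of QZZZ considers three active predictors with the single cointegrating vector $\gamma=(1,1,1)'/\sqrt3$. Take $\Omega=I_3-\gamma\gamma'$, $\gamma_{(t)}=\gamma$ and $\sigma_e=\sigma_u=1$. Then
$$a_*=1,\quad J(a_*)\approx0.653,\qquad b_*=\frac{1+\omega}{3+\omega}\approx0.475,\quad J(b_*)\approx0.281 .$$
For ranking these three predictors first, the critical number of random controls is about $1.53\log p$, against $2\log p$ from a union bound. The critical dimension for SICS is about $T-3.56\log T$. These are first-order asymptotic values, and we make no claim about their finite-sample accuracy.

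## 5 CONCLUSION

In the Gaussian model studied here, canonical screening needs a logarithmic number of controls, and SICS needs a logarithmic number of residual degrees of freedom. One function gives both exact constants, for any number of breaks. The behavior at the thresholds remains open, as do the constants for non-Gaussian predictors and for inactive predictors that share trends.

---

# Supplementary Material

## A Proofs of main results

From now on $y$ and $x_j=f_j+e_j$ denote centered data vectors. They lie in $\mathcal H=\mathbf 1_T^\perp$, and operators on $\mathcal H$ are extended by zero to $\mathbb R^T$. Write $X=F+\Xi$ for the matrix of active predictors, split into trend and noise. Let $\xi_j=\|y\|^2D_j$, which is the fall in the residual sum of squares due to $x_j$.

By balance, $y_{t+1}=\gamma_{(t)}'e_{G,t}+u_{t+1}$. These variables are independent and Gaussian, with bounded variances $\sigma_t^2$ whose average tends to $\sigma_y^2$. They are independent of $F$.

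The inactive $x_j$ are i.i.d. $N(0,\Sigma)$ and independent of $(y,F,\Xi)$, where $\Sigma=\Sigma_0+\sigma_e^2I$ on $\mathcal H$. The covariance $\Sigma_0$ of a centered random walk is the inverse on $\mathcal H$ of the Laplacian of a path. Its eigenvalues and eigenvectors are
$$\frac1{4\sin^2\{\pi i/(2T)\}}\in\Big[\frac{T^2}{\pi^2i^2},\frac{T^2}{4i^2}\Big],\qquad \Big(\sqrt{2/T}\cos\frac{\pi i(t-1/2)}T\Big)_{t\le T},\qquad 1\le i<T. \tag{A.1}$$

We use three standard facts. Here $B\succeq0$ and $G$ is an $m\times k$ standard Gaussian matrix.

* **(G1)** If $\eta\sim N(0,V)$, then $\eta'B\eta$ has mean $\operatorname{tr}(BV)$ and variance $2\|B^{1/2}VB^{1/2}\|_F^2$.
* **(G2)** If $m\ge k$, the smallest singular value of $G$ is at least $\sqrt m-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
* **(G3)** $\|G'BG-\operatorname{tr}(B)I\|=O_p(\sqrt k\,\|B\|_F+k\|B\|)$. This is the Hanson–Wright inequality applied on a net of the unit sphere (Vershynin, 2018, Chapters 4 and 6).

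### A.1 The Proof of Theorem 3.1

The first lemma bounds the tail of a spurious fit when the response is held fixed. A log-determinant exponent of this form appears in random coding; see Harbuzova et al. (2026). We need bounds that do not depend on the dimension.

**Lemma A.1.** *Let $w\sim N(0,S)$, let $r$ be fixed with $Sr\ne0$, and let $c>0$. Put $M=cS(I+cS)^{-1}$, $N=\frac12\log\det(I+cS)$ and $\xi=(w'r)^2/\|w\|^2$. For $0<\varepsilon\le1$,*
$$\Pr\{\xi\ge(1+\varepsilon)r'Mr\}\le\sqrt{2/\varepsilon}\;e^{-N},\qquad \Pr\{\xi\ge r'Mr\}\ge\frac{e^{-N}}{7(1+\sqrt{2N})}.$$

*Proof.* Write $w=S^{1/2}\eta$ and substitute $\eta=(I+cS)^{-1/2}g$ in the Gaussian integral. For every scale-invariant $\varphi\ge0$,
$$\mathrm E\,\varphi(w)=e^{-N}\,\mathrm E\big[\varphi(M^{1/2}g)\,e^{g'Mg/2}\big],\qquad g\sim N(0,I).$$
Let $\mu=M^{1/2}r/\sqrt{r'Mr}$ and decompose $g=\zeta\mu+g_\perp$ with $g_\perp\perp\mu$. At $w=M^{1/2}g$ we have $\xi/r'Mr=\zeta^2/g'Mg$. The first probability is therefore at most
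$$e^{-N}\,\mathrm E\,e^{\zeta^2/(2+2\varepsilon)}=e^{-N}\sqrt{(1+\varepsilon)/\varepsilon}.$$

The second probability equals $e^{-N}\,\mathrm E\int(2\pi)^{-1/2}e^{-Q(\zeta)/2}1_{\{Q(\zeta)\ge0\}}\,d\zeta$, where
$$Q(\zeta)=\zeta^2-g'Mg=(1-\mu'M\mu)\zeta^2-2\zeta\,\mu'Mg_\perp-H^2,\qquad H=(g_\perp'Mg_\perp)^{1/2}.$$
At the larger root $\zeta_0$, the slope of $Q$ is $2\{(\mu'Mg_\perp)^2+(1-\mu'M\mu)H^2\}^{1/2}$. This is at most $2H$ by Cauchy–Schwarz. Hence $0\le Q\le2$ on $[\zeta_0,\zeta_0+1/(1+H)]$, and the integral is at least $1/\{7(1+H)\}$. Jensen's inequality and $\mathrm EH^2\le\operatorname{tr}M\le2N$ finish the proof. ∎

**Lemma A.2.** *Let $n\to\infty$, let $S\succeq0$ and $r$ be measurable with respect to a $\sigma$-field $\mathcal F$, and put $M(c)=cS(I+cS)^{-1}$. Suppose that $\operatorname{tr}S=O_p(n)$ and that, for every fixed $a>0$ and $c=a(1+a)$,*
$$\operatorname{tr}M(c)=na+o_p(n),\qquad r'M(c)r=na+o_p(n). \tag{A.2}$$
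*Given $\mathcal F$, let $w\sim N(0,S)$, and put $\vartheta(a)=\Pr\{(w'r)^2/\|w\|^2\ge na\mid\mathcal F\}$. Then*
$$\log\vartheta(a)=-nJ(a)+o_p(n).$$
*Suppose also that, given $\mathcal F$, a count $\nu(a)$ has mean $p'\vartheta(a)$ with $p/2\le p'\le p$, and variance at most twice its mean. Then for every $\varepsilon>0$, w.h.p.,*
$$\big\lfloor pe^{-n\{J(a)+\varepsilon\}}\big\rfloor\le\nu(a)\le pe^{-n\{J(a)-\varepsilon\}}. \tag{A.3}$$

*Proof.* We have $\log\det(I+cS)=\int_0^cx^{-1}\operatorname{tr}M(x)\,dx$. The integrand is nonincreasing and at most $\operatorname{tr}S$. Riemann sums, (A.2) and the substitution $x=b(1+b)$ give
$$\frac1{2n}\log\det(I+cS)\xrightarrow{P}\frac12\int_0^a\frac{1+2b}{1+b}\,db=J(a).$$
Apply the upper bound of Lemma A.1 at a level $a'<a$ and the lower bound at a level $a''>a$. Letting both levels tend to $a$ gives the first claim.

The upper bound in (A.3) follows from Markov's inequality. The lower bound is trivial if $pe^{-n\{J(a)+\varepsilon\}}<1$. Otherwise the conditional mean exceeds this number by a diverging factor w.h.p., and Chebyshev's inequality applies. ∎

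**Lemma A.3.** *(1) Let $k\to\infty$ and $k=o(T)$. Put $\Psi=(2k/T)^2\Sigma$ and $L(c)=c\Psi(I+c\Psi)^{-1}$. The eigenvalues of $\Psi$ satisfy*
$$\{2k/(\pi i)\}^2\le\lambda_i\le(1+4\sigma_e^2)(k/i)^2 .$$
*For fixed $c>0$, both $\operatorname{tr}L(c)$ and $\frac12\log\det(I+c\Psi)$ equal $k\sqrt c+o(k)$.*

*(2) If $B$ is diagonal in the basis (A.1) and $V=\operatorname{diag}(\delta_1,\dots,\delta_T)$, then*
$$\Big|\operatorname{tr}(BV)-\operatorname{tr}(B)\,T^{-1}\sum_t\delta_t\Big|\le\|B\|_F\max_t|\delta_t| .$$

*Proof.* (1) The eigenvalue bounds follow from (A.1), as does $\lambda_{\lceil kx\rceil}\to4/(\pi x)^2$ for $x>0$. Now use dominated convergence and
$$\int_0^\infty\frac{4c\,dx}{\pi^2x^2+4c}=\frac12\int_0^\infty\log\Big(1+\frac{4c}{\pi^2x^2}\Big)dx=\sqrt c .$$

(2) If $B$ has eigenvalues $\beta_i$, then $B_{tt}-T^{-1}\operatorname{tr}B=T^{-1}\sum_i\beta_i\cos\{2\pi i(t-1/2)/T\}$. By Parseval's identity for the corresponding complex exponentials, the squares of these numbers sum to at most $\|B\|_F^2/T$. Apply Cauchy–Schwarz. ∎

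The next lemma approximates a random projection by a deterministic matrix. Dereziński et al. (2020) obtain an approximation of this form when the stable rank exceeds $k$. That condition fails for random walks, so we give a direct leave-one-out proof.

**Lemma A.4.** *Let $P$ project onto the span of $k$ i.i.d. $N(0,A)$ vectors, where $A$ is positive definite, and let $B$ be deterministic.*

*(1) $\mathrm EP$ is diagonal in any eigenbasis of $A$, and $\operatorname{Var}\{\operatorname{tr}(BP)\}\le k\|B\|^2$.*

*(2) Let $k\to\infty$ and $\|B\|=O(1)$. Suppose the decreasing eigenvalues of $A$ satisfy $\alpha_{4k}\ge c_0$ and $\alpha_i\le C_0(k/i)^2$ for positive constants $c_0,C_0$. If $\bar P=A(I+A)^{-1}$ has trace $k+o(k)$, then $\operatorname{tr}(BP)=\operatorname{tr}(B\bar P)+o_p(k)$.*

*Proof.* (1) The law of the vectors is invariant under sign changes of the eigenvectors, which gives the first claim. Deleting one vector changes $P$ by a projection of rank at most one. The Efron–Stein inequality gives the second claim.

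(2) In the eigenbasis, the data matrix has rows $\sqrt{\alpha_i}\,g_i'$ with $g_i$ i.i.d. $N(0,I_k)$. Put
$$H=\sum_i\alpha_ig_ig_i',\quad H_i=H-\alpha_ig_ig_i',\quad \kappa=\operatorname{tr}H^{-1},\quad \kappa_i=g_i'H_i^{-1}g_i,\quad \psi_i(x)=\frac{\alpha_ix}{1+\alpha_ix}.$$
The Sherman–Morrison formula gives $P_{ii}=\psi_i(\kappa_i)$.

Apply (G2) to rows $1,\dots,2k$ and to rows $2k+1,\dots,4k$. Each $H_i$ contains one of these groups in full. So there are a constant $C_1$ and an event $\mathcal E$, of probability tending to one, on which $\|H_i^{-1}\|\le C_1/k$ for all $i$.

We have $0\le\operatorname{tr}H_i^{-1}-\kappa\le\|H_i^{-1}\|$. Together with (G1), applied given $H_i$ on $\{\|H_i^{-1}\|\le C_1/k\}$, this yields $\mathrm E[|\kappa_i-\kappa|1_{\mathcal E}]=O(k^{-1/2})$ uniformly in $i$. The function $\psi_i$ is $\alpha_i$-Lipschitz with values in $[0,1]$. Hence $\Delta=\sum_i|P_{ii}-\psi_i(\kappa)|$ satisfies
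$$\mathrm E[\Delta1_{\mathcal E}]\le\sum_i\min\{1,O(k^{3/2}/i^2)\}=O(k^{3/4}).$$
All the $\psi_i$ are increasing and $\sum_iP_{ii}=k$, so
$$\sum_i|\psi_i(\kappa)-\psi_i(1)|=\Big|\sum_i\psi_i(\kappa)-\operatorname{tr}\bar P\Big|\le\Delta+o(k).$$
Off $\mathcal E$, use $\sum_i|P_{ii}-\psi_i(1)|\le k+\operatorname{tr}\bar P$. Altogether $\mathrm E\sum_i|P_{ii}-\bar P_{ii}|=o(k)$, and part (1) completes the proof. ∎

**Proof of Theorem 3.1.** The set $\mathcal C$ misses $G^0$ with probability at least $1-sk/p\to1$. Condition on such a set. Let $W$ be the matrix of controls, $P$ the projection onto their span, and $\Pi=I-P$. For $j\notin\mathcal C$,
$$\xi_j=(x_j'\Pi y)^2/\|\Pi x_j\|^2 .$$
For inactive $j\notin\mathcal C$, the vector $\Pi x_j$ is, given $(W,y)$, a multiple of a $N(0,S)$ vector with $S=\Pi\Psi\Pi$. We verify the conditions of Lemma A.2 with $n=k$ and $r=y/\sigma_y$.

*Step 1: proof of (A.2).* Fix $a>0$ and $c=a(1+a)$. Let $R=(I+c\Psi)^{-1}$, and let $\widetilde P$ project onto the columns of $R^{1/2}W$. For $h\in\mathcal H$, minimize
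$$\|h-W\beta-\Psi^{1/2}g\|^2+\|g\|^2/c$$
over $(\beta,g)$. Minimizing first over $\beta$ gives $h'\{\Pi-M(c)\}h$. Minimizing first over $g$ gives $h'(R-R^{1/2}\widetilde PR^{1/2})h$. Therefore
$$M(c)=L(c)+R^{1/2}\widetilde PR^{1/2}-P. \tag{A.4}$$

By Lemma A.3(1), Lemma A.4(2) applies to $P$ with $A=\Psi$ and $\bar P=L(1)$. It also applies to $\widetilde P$ with $A=(1+a)R\Psi$. Indeed, $c+1+a=(1+a)^2$, so in this case $\bar P=L((1+a)^2)/(1+a)$, whose trace is $k+o(k)$. This second $\bar P$ satisfies $L(c)+R^{1/2}\bar PR^{1/2}=L((1+a)^2)$. Thus, for deterministic $B$ of bounded norm,
$$\operatorname{tr}\{BM(c)\}=\operatorname{tr}\big[B\{L((1+a)^2)-L(1)\}\big]+o_p(k).$$

Taking $B=I$ gives $\operatorname{tr}M(c)=ka+o_p(k)$. Taking $B=\operatorname{diag}(\sigma_t^2)$ and using Lemma A.3(2) gives $\mathrm E\{y'M(c)y\mid W\}=\sigma_y^2ka+o_p(k)$. By (G1) the conditional variance is $O(\operatorname{tr}M(c))=O_p(k)$. This proves (A.2).

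*Step 2: the size of $S$.* We use an argument of Halko et al. (2011). Up to scale, write $W=A_1G_1+A_2G_2$ with standard Gaussian $G_1,G_2$. Here the columns of $[A_1,A_2]$ are the eigenvectors of $\Psi$ multiplied by $\sqrt{\lambda_i}$, and $A_1$ holds the first $\lfloor k/2\rfloor$ of them.

Since $\Pi W=0$ and $G_1G_1^+=I$, we have $\Pi A_1=-\Pi A_2G_2G_1^+$. Lemma A.3(1) gives $\|A_2\|=O(1)$ and $\|A_2\|_F^2=O(k)$. By (G2) and (G3), $\|G_1^+\|=O_p(k^{-1/2})$ and $\|A_2G_2\|=O_p(k^{1/2})$. Hence $\|S\|=O_p(1)$.

Now $\operatorname{tr}M(c)/c\le\operatorname{tr}S\le(1+c\|S\|)\operatorname{tr}M(c)/c$. Step 1 with $a\downarrow0$ gives $\operatorname{tr}S=k+o_p(k)$. Consequently,
$$\operatorname{tr}(\Pi\Sigma)=\frac{T^2}{4k}\{1+o_p(1)\},\qquad \|\Pi\Sigma\Pi\|_F=O_p(T^2k^{-3/2}). \tag{A.5}$$

*Step 3: active predictors.* For $j\le s$, the vector $x_j$ is independent of $W$ and has covariance $\Omega_{jj}\Sigma_0+\sigma_e^2I$. By (G1), (A.5) and $T=o(T^2/k)$,
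$$\|\Pi x_j\|^2=\frac{T^2}{4k}\{\Omega_{jj}+o_p(1)\}.$$
Next, $x_j'\Pi y=e_j'y-e_j'Py+f_j'\Pi y$. The first term is $T\sigma_e^2\bar\gamma_j+o_p(T)$. The second is at most $\|Pe_j\|\,\|Py\|=O_p(k)$ in absolute value. Given $W$, the third has mean zero and variance $O(\operatorname{tr}(\Pi\Sigma))=o_p(T^2)$. Hence $\xi_j/(k\sigma_y^2)\to a_j$ in probability, including when $a_j=\infty$.

*Step 4: counting.* For $j\in\mathcal C$, $\xi_j$ is the squared inner product of $y$ with a unit vector determined by $W$. So $\max_{j\in\mathcal C}\xi_j=O_p(\log k)=o_p(k)$.

Let $\nu(a)$ count the inactive $j\notin\mathcal C$ with $\xi_j\ge k\sigma_y^2a$. Given $(W,y)$ it is binomial with parameters $p-s-k$ and $\vartheta(a)$, so (A.3) holds. By Step 3, for $0<\delta<a_*$, w.h.p.,
$$\nu(a_*+\delta)\le d^*-s\le\nu(a_*-\delta).$$
Continuity of $J$ gives (3.1).

In the first case of (3.2), the upper bound in (3.1) is $o(d_T)$ for small $\varepsilon$. Since $d^*-s$ is an integer and $d_T\ge s$, this gives $d^*\le d_T$ w.h.p. In the second case, the lower bound eventually exceeds $d_T$. ∎

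### A.2 The Proof of Theorem 3.2

We need the behavior of a nearly square Gaussian matrix on the scale of its $\ell$ smallest singular values, where $\ell$ may diverge arbitrarily slowly. The proof uses two standard tools of random matrix theory, Gaussian integration by parts and a Schur complement.

**Lemma A.5.** *Let $W$ be $(q+\ell)\times q$ with i.i.d. $N(0,\Lambda)$ columns, where $\Lambda$ is positive definite, and put $\tau=\operatorname{tr}\Lambda^{-1}$. Suppose $\ell\to\infty$, $\ell=o(q)$ and $\|\Lambda^{-1}\|=O(\tau/q)$. For $z>0$ let $K_z=z(zI+WW')^{-1}$, and let $K_0$ project onto the orthogonal complement of the columns. Then $\mathrm E\operatorname{tr}(W'W)^{-1}=O(\tau/\ell)$. Moreover, for fixed $a\ge0$, $z=a(1+a)\ell^2/\tau$ and any deterministic $r\ne0$,*
$$\operatorname{tr}(K_z-K_0)=\ell a+o_p(\ell),\qquad r'K_zr=\{1+a+o_p(1)\}\,\ell\,\frac{r'\Lambda^{-1}r}{\tau}.$$

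*Proof.* Rescale so that $\tau=q$ and $\|\Lambda^{-1}\|=O(1)$. Write $W=\Lambda^{1/2}G$. The first claim follows from $W'W\succeq G'G/\|\Lambda^{-1}\|$ and the inverse Wishart mean $\mathrm E\operatorname{tr}(G'G)^{-1}=q/(\ell-1)$.

*The case $a=0$.* The range of $K_0$ is $\Lambda^{-1/2}(\operatorname{span}G)^\perp$. It is therefore distributed as the span of $\Lambda^{-1/2}G_0$, where $G_0$ is standard Gaussian with $\ell$ columns. By (G3), $G_0'\Lambda^{-1}G_0=q\{I+o_p(1)\}$. Thus $r'K_0r$ is distributed as $\{1+o_p(1)\}\|G_0'\Lambda^{-1/2}r\|^2/q$. The squared norm is $r'\Lambda^{-1}r$ times a $\chi^2_\ell$ variable, as required.

*The trace for $a>0$.* Put $K=K_z$ and $h=\operatorname{tr}(K-K_0)=z\operatorname{tr}(zI+W'W)^{-1}$. The first claim gives $\mathrm Eh=O(\ell)$. Consider the smooth bounded vector field $U=KW$. From
$$dK=-z^{-1}K(dW\,W'+W\,dW')K,\qquad KWW'=z(I-K),$$
we obtain
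$$dU=K\,dW\,(I-z^{-1}W'KW)-z^{-1}KW\,dW'\,KW .$$
Since $\operatorname{tr}K=h+\ell$ and $\operatorname{tr}(I-z^{-1}W'KW)=h$, it follows that
$$\operatorname{div}U=h(h+\ell)-\operatorname{tr}\{K(I-K)\}.$$
The same identities give $\operatorname{tr}(W'\Lambda^{-1}U)=z\tau-z\operatorname{tr}(\Lambda^{-1}K)$, and show that the derivative of $h$ along $U$ is $-2\operatorname{tr}\{K^2(I-K)\}$. Both $\operatorname{tr}\{K(I-K)\}$ and $\operatorname{tr}\{K^2(I-K)\}$ lie in $[0,h]$.

Gaussian integration by parts states that $\mathrm E\operatorname{div}(\varphi U)=\mathrm E[\varphi\operatorname{tr}(W'\Lambda^{-1}U)]$. With $\varphi=\tanh(h/\ell-a)$ it yields
$$\mathrm E\big[\varphi\,\{h(h+\ell)-a(1+a)\ell^2\}\big]\le\mathrm E\big[h+z\|\Lambda^{-1}\|(h+\ell)+2h/\ell\big]=O(\ell+\ell^3/q)=o(\ell^2).$$
The expression in braces on the left equals $\ell^2(h/\ell-a)(h/\ell+a+1)$. Hence $\mathrm E[(h/\ell-a)\tanh(h/\ell-a)]\to0$, and $h/\ell\to a$ in probability.

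*The quadratic form for $a>0$.* By scaling $r$ and rotating coordinates, take $r$ to be the first coordinate vector. Let $w_1'$ be the first row of $W$, and let $W_2$ contain the other rows. Gaussian regression gives $w_1=W_2'\theta+\sigma g$, with $g\sim N(0,I_q)$ independent of $W_2$, where
$$\sigma^{-2}=(\Lambda^{-1})_{11},\qquad 1+\|\theta\|^2=\sigma^4(\Lambda^{-2})_{11}\le\sigma^2\|\Lambda^{-1}\|.$$
With $H=(zI+W_2'W_2)^{-1}$, the Sherman–Morrison formula gives $1/K_{11}=1+w_1'Hw_1$.

The matrix $zH$ has norm at most one and trace in $[h,h+1]$. By (G1),
$$\sigma^2g'Hg=\{1+o_p(1)\}\frac{\sigma^2a\ell}{z}=\{1+o_p(1)\}\frac{\sigma^2q}{(1+a)\ell}.$$
In comparison, $1+\theta'W_2HW_2'\theta\le1+\|\theta\|^2=O(\sigma^2)$ is negligible. So is the cross term, by Cauchy–Schwarz. Hence $K_{11}=\{1+a+o_p(1)\}\ell/(\sigma^2q)$. ∎

The lemma holds for every deterministic sequence $(\Lambda,r)$ satisfying its conditions. It can therefore be applied conditionally when $(\Lambda,r)$ is random.

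**Proof of Theorem 3.2.** Let $W$ contain all $q=p-s$ inactive predictors, and let $\Pi$ project onto their orthogonal complement in $\mathcal H$. Let ${\rm RSS}$ be the residual sum of squares of the full regression. Steps 1 and 2 assume $\ell=o(T)$.

*Step 1: inactive predictors.* Condition on $(y,X)$. Project $W$ and $y$ onto the orthogonal complement of $X$ in $\mathcal H$, which has dimension $q+\ell$. Call the results $\widetilde W$ and $\tilde y$.

The columns of $\widetilde W$ are i.i.d. $N(0,\Lambda)$, where $\Lambda$ is the compression of $\Sigma$ to this subspace. We have $\Lambda\succeq\sigma_e^2I$. By (A.1) and interlacing, at least $T/2-s-1$ eigenvalues of $\Lambda$ are at most $1+\sigma_e^2$. Thus $\tau\asymp q$, and Lemma A.5 applies to $\widetilde W$.

By the Frisch–Waugh–Lovell theorem, ${\rm RSS}=\tilde y'K_0\tilde y$. For inactive $j$, also $\xi_j=(w_j'\tilde y)^2/\|w_j\|^2$, where $w_j$ is the corresponding column of $(\widetilde W^+)'$.

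Replace $W$ by $WO$, where $O$ is an independent Haar orthogonal matrix with columns $o_j$. The joint law of the data is unchanged, and $w_j$ becomes $(\widetilde W^+)'o_j$. Given $\mathcal F=\sigma(y,X,W)$, the direction of $w_j$ is that of a $N(0,S)$ vector with
$$S=(\ell^2/\tau)(\widetilde W\widetilde W')^+ .$$
For this $S$ we have $M(c)=K_z-K_0$ with $z=c\ell^2/\tau$. Put $r=\tilde y\sqrt{\ell/{\rm RSS}}$. Lemma A.5 gives $\operatorname{tr}S=O_p(\ell)$ and, for $c=a(1+a)$,
$$\operatorname{tr}M(c)=\ell a+o_p(\ell),\qquad r'M(c)r=\ell\Big(\frac{\tilde y'K_z\tilde y}{\tilde y'K_0\tilde y}-1\Big)=\ell a+o_p(\ell).$$
So (A.2) holds with $n=\ell$.

Let $\nu(a)$ count the inactive $j$ with $\xi_j\ge a\,{\rm RSS}$. Given $\mathcal F$, it equals $\sum_j\chi(o_j)$ for an indicator function $\chi$ with mean $\vartheta(a)$. Given one column of $O$, any other is uniform on the equator orthogonal to it. Averaging over equators is the spherical Radon transform. This transform annihilates spherical harmonics of odd degree and multiplies those of degree $2i$ by
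$$(-1)^i\prod_{m=1}^i\frac{2m-1}{q+2m-3};$$
see, for example, Klartag and Regev (2011). Its norm on mean-zero functions is thus $1/(q-1)$. Each covariance between two terms of $\nu(a)$ is therefore at most $\vartheta(a)/(q-1)$, and $\operatorname{Var}\{\nu(a)\mid\mathcal F\}\le2q\vartheta(a)$. Hence (A.3) holds.

*Step 2: active predictors.* Fix a nonzero $(\beta_0,\beta)\in\mathbb R^{1+s}$ and put $r=\beta_0y+X\beta$. This vector is the sum of a trend with covariance $(\beta'\Omega\beta)\Sigma_0$ and an independent centered noise vector. Before centering, the noise has independent entries with variances $\sigma_e^2\|\beta_0\gamma_{(t)}+\beta\|^2+\beta_0^2\sigma_u^2$. The covariance of $r$ is at most a constant times $\Sigma$, so $\operatorname{Var}(r'\Sigma^{-1}r)=O(T)$.

By (A.1),
$$\frac1T\operatorname{tr}(\Sigma^{-1}\Sigma_0)\to\int_0^1\frac{dx}{1+4\sigma_e^2\sin^2(\pi x/2)}=(1+4\sigma_e^2)^{-1/2}.$$
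Since $\operatorname{tr}(\Sigma^{-1}\Sigma_0)+\sigma_e^2\operatorname{tr}\Sigma^{-1}=T-1$, we get $\operatorname{tr}(\Sigma^{-1}\Sigma_0)/\operatorname{tr}\Sigma^{-1}\to\omega$. Lemma A.3(2) now gives
$$\frac{r'\Sigma^{-1}r}{\operatorname{tr}\Sigma^{-1}}\xrightarrow{P}\beta_0^2\sigma_y^2+2\sigma_e^2\beta_0\bar\gamma'\beta+\beta'(\sigma_e^2I+\omega\Omega)\beta .$$
Apply Lemma A.5 to $W$, given $r$, with $a=0$, $\Lambda=\Sigma$ and $\ell+s$ in place of $\ell$. By polarization,
$$\frac1\ell\,[y,X]'\,\Pi\,[y,X]\xrightarrow{P}\begin{pmatrix}\sigma_y^2&\sigma_e^2\bar\gamma'\\ \sigma_e^2\bar\gamma&\sigma_e^2I+\omega\Omega\end{pmatrix}.$$
Because $\Omega\bar\gamma=0$, the least squares coefficient $\widehat\gamma$ of $X$ tends to $\bar\gamma$, and ${\rm RSS}/\ell$ tends to $\sigma_y^2-\sigma_e^2\|\bar\gamma\|^2\ge\sigma_u^2$. For $j\le s$ we have $\xi_j=\widehat\gamma_j^2/[(X'\Pi X)^{-1}]_{jj}$, so $\xi_j/{\rm RSS}\to b_j$ in probability.

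Thus $\nu(b_*+\delta)\le d^*-s\le\nu(b_*-\delta)$ w.h.p. for $0<\delta<b_*$. With (A.3), this proves the first statement of (1).

*Step 3: the case $\liminf\ell/T>0$.* Write $y=X\bar\gamma+\eta$, where $\eta$ is the centered vector of $(\gamma_{(t)}-\bar\gamma)'e_{G,t}+u_{t+1}$. It is Gaussian with covariance of bounded norm, and it is independent of $(W,F)$.

Projecting out $F$ as well as $W$ leaves at least $\ell$ dimensions, in which $X$ coincides with $\Xi$. Hence $\lambda_{\min}(X'\Pi X)\ge\sigma_e^2\ell/2$ w.h.p.

For $j\le s$, given $W$, the variable $e_j'\Pi\eta$ has variance $O(T)$ and mean $\sigma_e^2\operatorname{tr}(\Pi V_j)$, where $V_j=\operatorname{diag}(\gamma_{(t),j}-\bar\gamma_j)$. This mean is $o_p(T)$ by Lemmas A.4(1) and A.3(2). Also, the projection of $\eta$ onto the span of $\Pi F$ has norm $O_p(1)$. So, uniformly in $\beta\in\mathbb R^s$,
$$|\eta'\Pi X\beta|\le O_p(1)\{\|\Pi X\beta\|+\|\Xi\beta\|\}+o_p(T)\|\beta\|\le o_p(\sqrt T)\,\|\Pi X\beta\| .$$
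If $P_1$ projects onto the span of $\Pi X$, this says $\|P_1\eta\|^2=o_p(T)$.

Now $\xi_j=(\phi_j'y)^2$, where $\phi_j$ is a unit vector in the span of all predictors that is orthogonal to every predictor except $x_j$. For active $j$, it lies in the range of $P_1$, so
$$\sqrt{\xi_j}\ge|\bar\gamma_j|\,\lambda_{\min}(X'\Pi X)^{1/2}-\|P_1\eta\| .$$
This is at least a positive multiple of $\sqrt T$ w.h.p.

For inactive $j$, let $\phi_j^0$ be a unit vector in the span of $W$ that is orthogonal to the other inactive predictors. Then $\phi_j$ lies in the span of $\Pi X$ and $\phi_j^0$, and $\phi_j'y=\phi_j'\eta$. Since the $\phi_j^0$ are independent of $\eta$,
$$\max_{j>s}\xi_j\le\|P_1\eta\|^2+\max_{j>s}(\eta'\phi_j^0)^2=o_p(T)+O_p(\log T).$$
Hence $d^*=s$ w.h.p.

Finally, every subsequence has a further subsequence along which $\ell/T$ converges. Part (2) then follows from part (1), as in the proof of Theorem 3.1. ∎

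### A.3 The Proof of Theorem 3.3

Condition on the controls. Let $P$ project onto their centered span, which has dimension at most $k$, and let $\Pi=I-P$. Take an active $j$ with $a_j=a_*$.

By interlacing and (A.1), $\|\Pi x_j\|^2$ stochastically dominates
$$\Omega_{jj}\sum_{i=k+1}^{T-1}\frac{T^2g_i^2}{\pi^2i^2}=\frac{\Omega_{jj}T^2}{\pi^2k}\{1+o_p(1)\},$$
where the $g_i$ are i.i.d. standard normal. As in the proof of Theorem 3.1, $e_j'\Pi y=T\sigma_e^2\bar\gamma_j+o_p(T)$. By independence, $f_j'\Pi y=O_p(\|\Pi f_j\|)$, and $\|\Pi f_j\|\le\|\Pi x_j\|+O_p(\sqrt T)=O_p(\|\Pi x_j\|)$. Therefore
$$\xi_j\le k\sigma_y^2\{\pi^2a_*/4+o_p(1)\}. \tag{A.6}$$

Let $S=\Pi\Psi\Pi$ and $\sqrt c=B_*+\varepsilon/2$. Identity (A.4) holds for arbitrary controls and gives $M(c)\succeq L(c)-P$. By Lemma A.3 and (G1),
$$y'M(c)y\ge k\{\sigma_y^2\sqrt c-\bar\sigma^2+o_p(1)\}=k\sigma_y^2\{\pi^2a_*/4+\varepsilon/2+o_p(1)\}.$$
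By (A.6), $y'M(c)y>\xi_j$ w.h.p.

Also $\frac12\log\det(I+cS)\le\frac12\log\det(I+c\Psi)=k\sqrt c+o(k)$. By Lemma A.1, given $y$, each inactive predictor $i$ independently has $\xi_i\ge y'M(c)y$ with probability at least $\exp[-k\{B_*+\varepsilon/2+o(1)\}]$. Chebyshev's inequality shows that w.h.p. at least $\lfloor pe^{-k(B_*+\varepsilon)}\rfloor$ of them do so. All of these rank above the active predictor $j$. ∎
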